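# Bandwidth Leasing Problems: A Cube-Root Threshold for One Sink and One Lease Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network must carry known, time-varying demands to a single sink, and bandwidth on its edges is leased in bulk for $T$ days at a time. How close to the cheapest plan can one get in polynomial time? For $T=1$ this is single-sink buy-at-bulk, which has constant-factor approximations. We show that in general the answer is $\Theta(T^{1/3})$. We give a deterministic $O(T^{1/3})$-approximation for arbitrary bandwidths and prices, and we prove a matching lower bound for every fixed $T$, assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Under the same assumption, no guarantee for bandwidth leasing can depend only on the number of lease lengths. Our bounds also determine the approximability of single-sink robust network design with integer capacities and $T$ scenarios. For general single-commodity scenarios we place the threshold between $\Omega(\sqrt T)$ and $O(\sqrt{T\log T})$.

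**Keywords:** Approximation algorithms, hardness of approximation, leasing, robust network design, Lipschitz extension.

## 1 Introduction

Anthony and Gupta [2] asked how to provision a network when bandwidth can be held only for fixed periods. If only connectivity matters, an edge leased for a month serves all of that month's clients at once. Bandwidth behaves differently: a cable can carry one client on Monday and another on Tuesday, but perhaps not both on the same day. A good plan must therefore find places where the traffic of different days can take turns. We show that this task alone makes leasing hard.

Our running example is the following problem, *Single-Sink Bandwidth Leasing*.

> The input is an undirected $n$-vertex graph with edge lengths, a root $r$, and an integer demand $b_t(v)\ge0$ for every day $t$ and vertex $v\ne r$. There is also a list of lease types, each with a duration, a bandwidth, and a positive price per unit length. Any number of leases may be started on any edge on any day. Each day, the active leases must have enough bandwidth for a flow carrying that day's demands to $r$. The flow may split, and may change from day to day. The total price is to be minimized.

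With one-day leases this is single-sink buy-at-bulk, which has an $O(1)$-approximation [14]. With $T$-day leases, treating the days separately gives $O(T)$, and tree embeddings give $O(\log n)$ [3,11]. A stated aim of [2] was to obtain guarantees that depend on the number $k$ of lease lengths and not on how long the leases last.

### 1.1 Our Results and Techniques

Our main result is that the length of a lease does matter.

**Theorem 1 (Hardness of Leasing).** *Fix $T$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, Single-Sink Bandwidth Leasing has no polynomial-time $T^{1/3}/360$-approximation. This holds even with a horizon of $T$ days and a single lease type, of duration $T$ and bandwidth 1.*

Adding shorter leases at the same price changes nothing, which gives the following.

**Corollary 1.** *Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, for no fixed $k$ does Single-Sink Bandwidth Leasing with $k$ lease lengths have a constant-factor approximation.*

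An $O(k)$-approximation for single-sink buy-at-bulk leasing is stated after Theorem 3 of [2]. Corollary 1 shows that, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, this bound cannot hold in the model above, which is how we read Sections 3 and 5 of that paper. The argument there uses boosted sampling. That method needs solutions for two client sets to serve their union without paying twice for a shared edge, which is true of connectivity but not of bandwidth. The results of [2] on Steiner trees, facility location and covering are unaffected.

The exponent in Theorem 1 is the right one.

**Theorem 2 (Optimal Algorithm for One Lease Length).** *Suppose all lease types have duration $T$, with arbitrary bandwidths and prices and an arbitrary horizon. Then Single-Sink Bandwidth Leasing has a deterministic polynomial-time $O(\min\{T^{1/3},\ \log n/\log\log n\})$-approximation.*

**Robust Network Design.** The instances of Theorem 1 ask for the cheapest integer capacities that support each of $T$ listed demand vectors. This is the single-sink case of *single-commodity robust network design* [5,6,24]. In the general case, each scenario is an arbitrary balanced integer vector of supplies and demands.

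**Theorem 3 (Signed Demands).** *Single-commodity robust network design with integer capacities and $T\ge2$ listed scenarios has a randomized polynomial-time algorithm with expected ratio $O(\sqrt{T\log T})$. For fixed $T$ it has no polynomial-time $\sqrt T/240$-approximation unless $\mathsf{NP}\subseteq\mathsf{BPP}$.*

| Problem | Hardness (fixed $T$, $\mathsf{NP}\not\subseteq\mathsf{BPP}$) | Approximation |
|---|---|---|
| Single sink, one lease length $T$ | $\Omega(T^{1/3})$ | $O(T^{1/3})$ |
| Single commodity, $T$ scenarios, integer capacities | $\Omega(\sqrt T)$ | $O(\sqrt{T\log T})$ |

Theorems 1 and 2 come from one quantity: the factor by which the cost of a *fractional* network can rise when it may not branch at vertices without demand (*Steiner vertices*). By duality this is a Lipschitz extension constant, in which the extension need only dominate the given map. We show that it is $\Theta(T^{1/3})$ (Section 4). We then show that an efficient algorithm cannot make real use of Steiner vertices (Section 5). Finally, we show that this is the only source of a super-constant loss (Section 6).

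**Related Work.** Leasing goes back to Meyerson [23], and robust design for a finite list of demands is studied in [5,6,24]. To our knowledge, no guarantee better than $O(\min\{T,\log n\})$ and no super-constant hardness was known for the problems in the table. The hardness results of [8,1] concern demand polytopes and fractional capacities. For a listed set of scenarios, the fractional problem is just a linear program.

Several of our tools have precedents.

- Makarychev and Makarychev [20] connected the removal of Steiner vertices with Lipschitz extension. They used the linearization method of Johnson and Lindenstrauss [17] and Grünbaum's bound on the projection constant of $\ell_1^T$ [13]. Our $\sqrt T$ gap for signed demands is essentially that classical bound; the exponent $1/3$ comes from the one-sided variant.
- Extension along trees is due to Matoušek [22].
- Turning gap instances into hardness through unique games appears in [21]. Random lifts were used for 0-extension in [25], and random sampling of constraints in [19].
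- Our algorithm uses the rent-or-buy decomposition of buy-at-bulk (see [16]) and the filtering method of [15]. Its charging argument is modeled on those for light spanners [7].

## 2 Models and Notation

The graph $G=(V,E)$ is connected and has lengths $c_e\ge 0$ and shortest-path distance $d$. We write $\operatorname{mst}(Y)$ for the length of a minimum spanning tree of $Y$ under $d$. For capacities $z\ge0$, let $c(z)=\sum_e c_ez_e$ and $\operatorname{len}(z)=\sum_{e:z_e>0}c_e$.

**Definition 1 (Window Problem).** *Each $v\neq r$ has a demand vector $b(v)=(b_1(v),\dots,b_T(v))$. Capacities $z$* support *$b$ if for every $t$ there is a flow $f_t$ with $|f_t(e)|\le z_e$ on every edge and net outflow $b_t(v)$ at every $v\ne r$. The* window problem *with cost function $g$ is to minimize $\sum_e c_e\,g(z_e)$ over such $z$. The* unit-cable *problem is the case $g(z)=\lceil z\rceil$.*

Demands are nonnegative unless we call them *signed*. The root absorbs the balance, so the signed unit-cable problem is the problem of Theorem 3.

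**Potentials.** Let $X$ be a finite metric space containing $r$. Write $\mathrm{LP}(X,b)$ for the least cost $c(z)$ of fractional capacities on the pairs of $X$ that support $b$. A *$\lambda$-potential* is a map $\Phi:X\to\mathbb R^T$ with $\Phi(r)=0$ and $\|\Phi(u)-\Phi(v)\|_1\le\lambda\, d(u,v)$ for all $u,v$. A *potential* is a 1-potential. We write $\langle b,\Phi\rangle=\sum_{v\neq r}\langle b(v),\Phi(v)\rangle$.

**Unique Games.** A unique game has variables, a label set $[q]$, and a multiset of constraints $(v,w,\pi)$. Here $v\neq w$ are variables and $\pi$ is a permutation of $[q]$. A labeling satisfies the constraint if $\pi$ maps the label of $v$ to the label of $w$. The *value* of the game is the largest fraction of constraints that one labeling satisfies.

We use three published results.

**Fact 1 (consequence of the 2-to-2 Games Theorem [9,18]).** For every $\varepsilon>0$ there is a $q\ge 2$ for which it is NP-hard to distinguish unique games on $[q]$ of value at least $1/3$ from those of value at most $\varepsilon$.

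**Fact 2 ([4]).** For a weighted graph on $s$ vertices, one can find in deterministic polynomial time a reweighted subgraph with $O(s-1)$ edges in which every cut has between one and two times its original weight.

**Fact 3 ([10]).** Let $Y$ be a set of at most $n$ points in a finite metric space $X$, and let $z\ge0$ be weights on pairs. Some map $\psi:X\to Y$ fixing $Y$ satisfies $\sum z_{uv}\,d(\psi(u),\psi(v))\le O(\log n/\log\log n)\sum z_{uv}\,d(u,v)$.

## 3 Observations and Reductions

The first two lemmas are standard.

**Lemma 1 (Windows).** *If all lease types have duration $T$, then at a constant-factor loss the leasing problem reduces to window problems with*
$$g(0)=0,\qquad g(z)=\min_{1\le j\le m}(\sigma_j+\delta_jz)\quad\text{for } z>0,$$
*where $\sigma_{j+1}\ge2\sigma_j>0$ and $0<\delta_{j+1}\le\delta_j/2$.*

*Proof.* Cut time into windows of $T$ days. A lease meets at most two windows, so at a factor of 2 we may align all leases with the windows. The windows are then independent.

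If type $i$ has bandwidth $a_i$ and price $p_i$, then bandwidth $z>0$ can be had for at most $\min_i(p_i+p_iz/a_i)$. Any collection of leases providing bandwidth $z$ costs at least half of this, as one sees by taking its type with the least $p_i/a_i$. Now round the coefficients up to powers of two and discard dominated terms. ∎

**Lemma 2 (Duality).** *If $z$ supports $b$, then every map $\Psi:V\to\mathbb R^T$ with $\Psi(r)=0$ satisfies*
$$\langle b,\Psi\rangle\le\sum_{uv\in E}z_{uv}\|\Psi(u)-\Psi(v)\|_1. \tag{1}$$
*Moreover, $\mathrm{LP}(X,b)$ is the maximum of $\langle b,\Phi\rangle$ over potentials $\Phi$ on $X$.*

*Proof.* The left side of (1) equals $\sum_{uv}\sum_t f_t(u,v)(\Psi_t(u)-\Psi_t(v))$. The second claim is linear programming duality. ∎

The next lemma will show that a forest of Steiner vertices is of little use.

**Lemma 3 (Potentials on Forests).** *Let $r\in Y\subseteq X$ and let $\Phi$ be a potential on $Y$. Let $F$ be a forest with a map $u\mapsto\bar u$ from its vertices to $X\setminus Y$. There is a map $\Psi$ from $V(F)$ to the convex hull of $\Phi(Y)$ such that*
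$$\|\Psi(u)-\Psi(w)\|_1\le9\,d(\bar u,\bar w)\quad(uw\in E(F)),\qquad \|\Psi(u)-\Phi(y)\|_1\le3\,d(\bar u,y)\quad(y\in Y).$$

*Proof.* Let $y_u$ be a point of $Y$ nearest to $\bar u$, at distance $\rho_u>0$. Root each tree. We define distributions $\nu_u$ on $Y$ satisfying $\mathbf E_{y\sim\nu_u}d(\bar u,y)\le2\rho_u$.

At a root, use the point mass at $y_u$. Suppose $u$ has parent $w$, and put $l=d(\bar u,\bar w)$ and $\theta=3l/(\rho_u+3l)$. Let $\nu_u$ choose $y_u$ with probability $\theta$, and otherwise sample from $\nu_w$. By induction,
$$\mathbf E_{y\sim\nu_w}d(\bar u,y)\le l+2\rho_w\le 2\rho_u+3l .$$
The invariant follows because $\theta\rho_u+(1-\theta)(2\rho_u+3l)=2\rho_u$.

Set $\Psi(u)=\mathbf E_{y\sim\nu_u}\Phi(y)$. Then $\|\Psi(u)-\Phi(y)\|_1\le2\rho_u+d(\bar u,y)\le3d(\bar u,y)$. Also,
$$\|\Psi(u)-\Psi(w)\|_1=\theta\|\Phi(y_u)-\Psi(w)\|_1\le\theta(3\rho_u+3l)\le9l.\qquad∎$$

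## 4 The Cost of Avoiding Steiner Vertices

In this section $Y\subseteq X$ contains $r$ and every point with nonzero demand.

**Theorem 4 (Steiner Gap).**

*(a) If $b\ge0$, then $\mathrm{LP}(Y,b)\le6T^{1/3}\,\mathrm{LP}(X,b)$.*

*(b) For every $T$ there are $X$, $Y$ and $b\ge0$, with rational data, such that $\mathrm{LP}(Y,b)>\frac13T^{1/3}\,\mathrm{LP}(X,b)$.*

*(c) With signed $b$, the factor in (b) can be taken to be $\frac12\sqrt T$.*

### 4.1 The Upper Bound

*Proof of (a).* Let $\Phi$ be an optimal potential on $Y$. Since $b\ge0$, taking positive parts lets us assume $\Phi\ge0$. By Lemma 2 it suffices to find a $6T^{1/3}$-potential $\Psi$ on $X$ with $\Psi\ge\Phi$ on $Y$.

For each $\omega\in\{\pm1\}^T$, the real function $\langle\omega,\Phi(\cdot)\rangle$ is 1-Lipschitz on $Y$. It therefore has a 1-Lipschitz extension $\phi_\omega$ to $X$. Put $A(v)=\mathbf E_\omega[\phi_\omega(v)\,\omega]$, with $\omega$ uniform. Then $A=\Phi$ on $Y$, and Bessel's inequality gives
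$$\|A(u)-A(v)\|_2\le d(u,v).$$

Let $s=\lceil T^{2/3}\rceil$, and let $\tau(v)$ be the mean of the $s$ largest coordinates of $A(v)$. At most $s$ coordinates exceed $\tau(v)$. Since $\tau$ is a maximum of means of $s$ coordinates, $|\tau(u)-\tau(v)|\le d(u,v)/\sqrt s$. Define
$$\Psi_t(v)=\max\{A_t(v)-\tau(v),\,0\}+d(v,r)/s .$$

Clearly $\Psi(r)=0$. For $v\in Y$ we have $\tau(v)\le\|\Phi(v)\|_1/s\le d(v,r)/s$, so $\Psi(v)\ge\Phi(v)$. For any $u,v$, there are at most $2s$ coordinates in which the first term is nonzero at $u$ or at $v$. Hence
$$\|\Psi(u)-\Psi(v)\|_1\le\Big(\sqrt{2s}+\frac{2s}{\sqrt s}+\frac Ts\Big)d(u,v)\le6T^{1/3}d(u,v).\qquad∎$$

### 4.2 The Lower Bound

*Proof of (b) and (c).* Let $\mathcal X$ be $\mathbb R^{2^T}$ with the maximum norm and root $0$. The map $Jx=(\langle\omega,x\rangle)_{\omega\in\{\pm1\}^T}$ embeds $(\mathbb R^T,\|\cdot\|_1)$ isometrically in $\mathcal X$. Suppose that (b) fails, and put $\lambda=\frac13T^{1/3}$.

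*A dominating extension.* Let $X\ni0$ be a finite set of rational points of $\mathcal X$. Let $Y=X\cap J(\mathbb R_{\ge0}^T)$ and $\Phi(Jx)=x$. Some $\lambda$-potential on $X$ dominates $\Phi$ on $Y$. Otherwise a separating hyperplane would give a rational $b\ge0$ on $Y$ with
$$\mathrm{LP}(Y,b)\ge\langle b,\Phi\rangle>\lambda\,\mathrm{LP}(X,b).$$
A diagonal argument over the rational points, followed by extension by continuity, now gives a $\lambda$-Lipschitz map $\Psi:\mathcal X\to(\mathbb R^T,\|\cdot\|_1)$. It satisfies $\Psi(0)=0$ and $\Psi(Jx)\ge x$ for all $x\ge0$. Write $P=\Psi\circ J$.

*A bound on derivatives.* Suppose for the moment that $\Psi$ is smooth, and let $(A_{t\omega})$ be its derivative at $Jx$. For every $\xi\in\{\pm1\}^T$,
$$\sum_\omega\Big|\sum_t\xi_tA_{t\omega}\Big|=\max_{\|y\|_\infty\le1}\langle\xi,Ay\rangle\le\lambda .$$
Averaging over $\xi$ and applying Khintchine's inequality with constant $\sqrt2$ [26] gives $\sum_\omega(\sum_tA_{t\omega}^2)^{1/2}\le\sqrt2\lambda$. By Cauchy–Schwarz, every $S\subseteq[T]$ satisfies
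$$\sum_{t\in S}\frac{\partial P_t}{\partial x_t}(x)\le\sum_\omega\sum_{t\in S}|A_{t\omega}|\le\lambda\sqrt{2|S|}.$$

Put each $t$ in $S$ independently with probability $p$. Let $x_t$ be uniform in $[0,1]$ for $t\in S$, and zero otherwise. Write $x^{t\to a}$ for $x$ with coordinate $t$ set to $a$. Taking expectations and integrating over $x_t$ yields
$$p\sum_t\mathbf E\big[P_t(x^{t\to1})-P_t(x^{t\to0})\big]\le\lambda\sqrt{2pT}. \tag{2}$$
Convolution approximates $\Psi$ uniformly by smooth $\lambda$-Lipschitz maps, so (2) holds without the smoothness assumption.

*The contradiction.* We have $P_t(x^{t\to1})\ge1$. Take $p\le\frac12$. Since $P_t(x)\ge0$, and $x_t=0$ with probability $1-p$,
$$\sum_t\mathbf E\,P_t(x^{t\to0})\le2\,\mathbf E\|P(x)\|_1\le2\lambda\,\mathbf E\|x\|_1=\lambda pT .$$
Thus (2) gives $pT\le\lambda(\sqrt{2pT}+p^2T)$. With $p=\frac12T^{-1/3}$ this says $\lambda\ge\frac25T^{1/3}$, a contradiction.

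For (c), take $\lambda=\frac12\sqrt T$ and $Y=X\cap J(\mathbb R^T)$. With signed $b$, the separation argument gives $P(x)=x$ for all $x$. Then (2) with $p=1$ gives $\lambda\ge\sqrt{T/2}$, again a contradiction. ∎

## 5 Hardness of Leasing Problems

We now convert any gap of the kind in Theorem 4 into hardness.

**Theorem 5 (Reduction from Unique Games).** *Fix $T$ and rational $X,Y,b$ with $b\neq0$. Let $\alpha=\mathrm{LP}(X,b)$ and $\beta=\mathrm{LP}(Y,b)$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, the signed unit-cable problem with $T$ days has no polynomial-time approximation with ratio below $\beta/(120\alpha)$. If $b\ge0$, this holds for nonnegative demands.*

With Theorem 4, this gives Theorem 1 and the hardness in Theorem 3. Capacities and demands are integers, so the bounds persist if each unit of demand must follow a single path. The lengths will be integers bounded in terms of $T$, so contracting and subdividing edges makes them all equal to 1.

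### 5.1 The Construction

Scale the distances in $X$ to be positive integers. Let $\kappa=|X|$, and let $\Delta$ be the diameter of $X$. Scale $b$ so that it is integral and has an integral optimal solution $x$ on $X$, with flows $f_t$. Let $\Phi$ be an optimal potential on $Y$. We choose constants in the following order.

1. $D$ is a large multiple of 3, determined in Section 5.2 from the data above.
2. $\eta>0$ satisfies $2\eta(2\kappa D)^{\Delta+1}\max_{y\in Y\setminus\{r\}}|\langle b(y),\Phi(y)\rangle|\le\beta/2$.
3. $\Lambda=\lceil2D\beta/\eta\rceil$.
4. $\varepsilon>0$ satisfies $2^{(\Lambda^2+1)\kappa^2D+\Lambda\kappa}(4\Lambda^2\varepsilon)^\eta\le1/4$.
5. $q$ is given by Fact 1 for this $\varepsilon$.

Take a unique game on $[q]$. Repeat each constraint three times and add all reversals $(w,v,\pi^{-1})$; the value does not change. Let $M$ be the resulting number of constraints. Let $\mu(v)$ be the fraction of them whose first variable is $v$. We may assume $\mu(v)\ge1/M$.

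Let $N$ be the least multiple of $M$ with $N\ge q^2(\kappa DM)^q$. It is polynomial in $M$. Partition $[N]$ so that each variable $v$ owns $N\mu(v)$ indices.

**Sites and Links.** A *site* is a pair $(h,i)\in X\times[N]$. For each pair $h,h'$ of distinct points of $X$, taken in a fixed order, sample $DN$ independent *links* as follows. Choose a uniform constraint $(v,w,\pi)$ and join $(h,i)$ to $(h',i')$. If $h\notin Y$, then $i$ is a uniform index owned by $v$. If $h\in Y$, then $i$ is uniform in $[N]$. The index $i'$ is chosen in the same way from $h'$ and $w$.

Now *prune* every link that meets a site of degree more than $2\kappa D$ or lies on a cycle of length at most $q$. Parallel links count as a cycle.

The expected number of pruned links is at most $3\kappa N$. To see this, note that the degree $Z$ of a site has mean $\bar D=(\kappa-1)D$ and variance at most $\bar D$. So
$$\mathbf E[Z\,\mathbf 1_{Z>2\bar D}]\le 2\,\mathbf E(Z-\bar D)^2/\bar D\le2 .$$
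Also, a given sample joins two given sites with probability at most $M/N^2$. The expected number of $j$-cycles is therefore at most $(\kappa N)^j(DM/N)^j$, and in expectation at most $N$ links lie on short cycles.

**The Instance.** A site over $h\in Y$ is a single vertex, with demand $(D/3)\,b(h)$ if $h\ne r$. A site over $h\notin Y$ consists of $q$ *Steiner vertices* $(h,i,a)$, one for each label $a$.

Each surviving link gives the edges from $(h,i,a)$ to $(h',i',\pi(a))$, for $a\in[q]$, each of length $d(h,h')$. The label is omitted at a site over $Y$. Finally, a new root $r^*$ is joined to every vertex over $h$ by a *root edge* of length $d(h,r)$.

### 5.2 Games of High Value

**Lemma 4.** *If the game has value at least $1/3$, then $\mathrm{OPT}\le2DN\alpha$ with probability at least $2/3$.*

*Proof.* Fix an optimal labeling and a set of exactly $M/3$ satisfied constraints that is closed under reversal. Call a link *good* if its constraint is in this set. At each Steiner site we use only the vertex carrying the label of the site's variable.

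For each good surviving link over $hh'$, lease $x_{hh'}$ on the corresponding edge, and send $f_t(h,h')$ along it on day $t$. This costs at most $DN\alpha$.

Consider a site $u$ over $h$. For $h'\ne h$, the number of good links from $u$ to sites over $h'$ is binomial. By closure under reversal, its mean $m_u\le D$ does not depend on $h'$. If $h\in Y$, then $m_u=D/3$. Let $N_{u,h'}$ be the number of these links that survive.

If $h\neq r$ and every $N_{u,h'}$ equaled $m_u$, the net outflow at $u$ would be exactly its demand. So on every day the error at $u$ is at most $\sum_{h'}x_{hh'}|N_{u,h'}-m_u|$. Lease this amount, rounded up, on the root edge at $u$. Root edges over $r$ have length zero and can absorb any amount.

The binomial deviations and the pruning make the expected cost of these corrections $O(N\sqrt D)$, with a constant depending only on $X$ and $x$. For large $D$, Markov's inequality finishes the proof. ∎

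### 5.3 Games of Low Value

The key point is that every small subgraph on the Steiner vertices is nearly a forest.

**Lemma 5.** *If the game has value at most $\varepsilon$, then with probability at least $3/4$ the following holds. Every subgraph $F$ on Steiner vertices with at most $\Lambda$ vertices per site becomes a forest when the edges of at most $\eta N$ links are removed.*

*Proof.* List the samples as $e_1,e_2,\dots$; there are at most $\kappa^2DN$ of them. Let $F_j$ be the graph on $V(F)$ with the edges of $F$ that come from $e_1,\dots,e_j$. Call a component *large* if it has at least $q$ vertices. Call $j$ *critical* if some edge of $F$ from $e_j$ has both ends in large components of $F_{j-1}$.

*Removing the critical links leaves a forest.* Suppose $j$ is not critical, and take an edge of $F$ from $e_j$. One of its ends lies in a component $Q$ of $F_{j-1}$ that is not large.

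No other vertex of $Q$ lies at an end site of $e_j$. Otherwise $Q$ contains a path with fewer than $q$ vertices between two such vertices. The edges of each link form a matching, so this path projects to a non-backtracking walk of surviving links. That walk, together with $e_j$ if needed, contains a cycle of length at most $q$. Such cycles were pruned.

Hence our edge is a bridge of $F_j$. A cycle avoiding all critical links would contradict this at its last link.

*Encoding $F$.* Number the vertices of $F$ at each site from $1$ to at most $\Lambda$. A *description* of $F$ has three parts:

- for each $j$, the subset of $[\Lambda]^2$ that lists the edges of $F$ from $e_j$;
- the set of critical $j$;
- a list of *seeds*: whenever a large component appears that contains no earlier large component, the label of its first vertex in a fixed order of sites and numbers.

The components that receive seeds are disjoint, so there are at most $\Lambda\kappa N/q$ seeds. Pad the list to a fixed length. Since $q^{1/q}\le2$, the number of descriptions is at most $2^{((\Lambda^2+1)\kappa^2D+\Lambda\kappa)N}$. This bound does not depend on $q$.

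*Decoding.* Fix a description, and reveal the samples one at a time. The description and $e_1,\dots,e_{j-1}$ determine $F_{j-1}$ as a graph on numbered vertices. They also assign labels to all vertices in its large components: start from the seeds and propagate through the permutations, by any fixed rule. If the description comes from an actual $F$, these are the true labels.

So before $e_j$ is sampled, each site has a known list of at most $\Lambda$ labels. If $j$ is critical, then $e_j$ joins two Steiner sites and its constraint is satisfied by a pair of labels from their lists.

This event has conditional probability at most $4\Lambda^2\varepsilon$. Indeed, say $e_j$ lies over $hh'$. Let each variable independently choose one of $h,h'$, an index that it owns, and a number in $[\Lambda]$, all uniformly. The variable takes the corresponding listed label, if there is one. The expected value of this labeling is at least $1/(4\Lambda^2)$ times the probability in question, and it is at most $\varepsilon$.

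A fixed description with more than $\eta N$ critical indices is therefore realized with probability at most $(4\Lambda^2\varepsilon)^{\eta N}$. By the choice of $\varepsilon$, the union bound over descriptions is at most $4^{-N}$. ∎

**Lemma 6.** *When the conclusion of Lemma 5 holds, $\mathrm{OPT}\ge DN\beta/60$.*

*Proof.* Let $z$ be an integer solution; we may assume $c(z)\le DN\beta$. Let $F$ consist of the edges between Steiner vertices with $z_e>0$. These have length at least 1, so there are at most $DN\beta$ of them.

At most $2DN\beta/\Lambda\le\eta N$ sites contain more than $\Lambda$ vertices of $F$. Delete these sites and apply Lemma 5 to the rest of $F$. Adding one end of each removed link, we get a set $\mathcal B$ of at most $2\eta N$ sites outside which $F$ is a forest.

Apply Lemma 3 to this forest, treating all other Steiner vertices as isolated. Extend the resulting map $\Psi$ by $\Phi$ on the sites over $Y$, and by $0$ at $r^*$. Then $\|\Psi\|_1\le\Delta$ everywhere. For a vertex $u$, let $k_u$ be the distance, in surviving links, from its site to $\mathcal B$. Put
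$$\chi(u)=\min\{1,\ \max\{k_u-1,0\}/\Delta\}.$$

We claim that $\chi\Psi$ changes by at most $10c_e$ across every edge with $z_e>0$.

- Across a root edge, the change is at most $3c_e$ by Lemma 3.
- If the edge comes from a link meeting $\mathcal B$, then $\chi$ vanishes at both ends.
- Otherwise $\Psi$ changes by at most $9c_e$ and $\chi$ by at most $1/\Delta$. The total change is at most $9c_e+1\le10c_e$.

We have $\chi=1$ on all but at most $2\eta N(2\kappa D)^{\Delta+1}$ sites. By (1) and the choice of $\eta$,
$$10\,c(z)\ge\frac D3\Big(N\beta-\frac{N\beta}2\Big)=\frac{DN\beta}6.\qquad∎$$

By Lemmas 4–6, an algorithm with ratio below $\beta/(120\alpha)$ distinguishes the two cases of Fact 1 with bounded error. This proves Theorem 5.

## 6 Algorithms for Leasing Problems

In Sections 6.1–6.3 we solve a window problem with $g$ as in Lemma 1. Since $g$ is subadditive, we may pass to the metric completion of $G$. After contraction and scaling, the lengths are positive integers. Let $z^*$ be an optimal solution, of cost $\mathrm{OPT}$.

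The algorithm chooses a backbone for each cable type and solves a linear program that branches only on the backbones. It then concentrates the solution on a short network.

### 6.1 Choosing the Backbones

**Lemma 7.** *Given $\sigma,\delta>0$, we can find in polynomial time a set $B\ni r$ and capacities that can carry each day's demand to $B$. Writing $y'$ for these capacities,*
$$\sigma\operatorname{mst}(B)+\delta\,c(y')=O\Big(\sum_ec_e\min\{\sigma,\delta z_e^*\}\Big).$$

*Proof.* We minimize $\sigma c(x)+\delta c(y)$ in the following linear program. For each $t,v$ with $b_t(v)>0$, there is a distribution $p_{t,v}$ on $V$ and a unit flow $f_{t,v}$ from $v$ to $p_{t,v}$. There is also a flow from $p_{t,v}$ to $r$ that by itself respects the capacities $x$. For all $t$ and $e$ we require $\sum_vb_t(v)|f_{t,v}(e)|\le y_e$.

*The value of the program.* Put $U=\sigma/\delta$. Let $W$ consist of $r$ and the vertices that can send $U$ units to $r$ within $z^*$. Decompose an acyclic flow for day $t$ into paths, and stop each path at its first vertex in $W$. Any vertex handling at least $U$ units lies in $W$, so the stopped paths fit in $y=\min\{z^*,U\}$. By the min-cut theorem, each vertex of $W$ can send one unit to $r$ within $x=y/U$. The optimum is therefore at most $2\sum_ec_e\min\{\sigma,\delta z^*_e\}$.

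*The set $B$.* Take an optimal solution. For a vertex $v$ with demand, let $\rho_v$ be the least radius such that, for some $t$, the closed ball around $v$ has $p_{t,v}$-mass at least $1/2$. Every cut separating this ball from $r$ has $x$-capacity at least $1/2$. For every $t$ with $b_t(v)>0$, at least half of $p_{t,v}$ lies at distance $\rho_v$ or more from $v$.

Start with $B=\{r\}$. Scan these vertices by nondecreasing $\rho_v$, and add $v$ if $d(v,B)>4\rho_v$. At the end, $d(v,B)\le4\rho_v$ for every scanned $v$. Each added $v$ is at distance more than $4\rho_v$ from the rest of $B$.

*The length of $B$.* For $s>0$, form *clusters* in $B$ by joining points at distance at most $s$. Then $\operatorname{mst}(B)$ is the integral over $s$ of the number of clusters not containing $r$.

The *moat* of a cluster is the set of vertices within distance $s/2$ of it. For fixed $s$, the moats are disjoint. Call a cluster without $r$ *ripe* if it contains some $v$ with $2\rho_v\le s$. Its moat then has boundary $x$-capacity at least $1/2$.

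An unripe cluster without $r$ is a singleton $\{v\}$ with $s<2\rho_v$, and it is a ripe cluster throughout $[2\rho_v,4\rho_v]$. So ripe clusters account for at least half of the integral. An edge $uw$ leaves a moat containing $u$ only when $d(u,B)\le s/2<d(u,B)+d(u,w)$. Hence $\operatorname{mst}(B)/4\le4c(x)$.

*The capacities.* Let $v\notin B$ have demand on day $t$. Keep the paths of $f_{t,v}$ that end at distance at least $\rho_v$ from $v$. Scale them by at most 2 so that they carry one unit. Stop each path as soon as its length reaches $\rho_v$.

Consider a resulting path $u_0,\dots,u_k$, of length $l\ge\rho_v$. At each $u_i$ with $i<k$, divert a fraction $d(u_i,u_{i+1})/l$ of the path's initial flow to the nearest point of $B$. These fractions sum to one, and $d(u_i,B)\le5\rho_v\le5l$.

It therefore suffices to take $2y$ and to add the following. For each edge $uw$ and each end $u\notin B$, add capacity $10\,y_{uw}\,d(u,w)/d(u,B)$ from $u$ to its nearest point of $B$. The result $y'$ has $c(y')\le22\,c(y)$. ∎

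### 6.2 Concentrating a Fractional Network

**Lemma 8.** *Given capacities $x$ on the pairs of a set $Y\subseteq V$, we can find in polynomial time capacities $z$ on $G$ with*
$$c(z)=O(c(x))\qquad\text{and}\qquad\operatorname{len}(z)=O(\operatorname{mst}(Y)),$$
*such that every signed demand on $Y$ that is routable in $x$ is routable in $z$.*

*Proof.* Regard the edges of $G$ as segments. We grow a network $H$ out of *wires*. A wire is a separate copy of a path in $G$, and it may later be subdivided. We also maintain a rooted tree $S\subseteq H$. Initially $H=S$ is a minimum spanning tree of $Y$.

There are rounds $L=1,8,64,\dots$. Round $L$ handles the pairs $uv$ with $L/8<d(u,v)\le L$. At its start, every point of $Y$ is within $H$-distance $L$ of $S$, and no point is marked.

*Trimming.* Delete from $S$ every non-root point whose descendants are all at tree distance less than $L$ from it. Each $u\in Y$ now has an *anchor* in $S$ within $H$-distance $2L$. Mark the root and all branch points of $S$. A path of length $L$ was deleted below each non-root leaf, so the number of non-root marks is at most the deleted length divided by $L$.

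*Shortcutting.* Process the pairs of the round in turn. This step deletes from $S$ only open segments of length $12L$ that contain no mark, and it marks their ends. For a pair $uv$, let $u'$ be the anchor of $u$ if that anchor is still in $S$. Otherwise let $u'$ be the nearer end of the deleted segment that contained it. Define $v'$ likewise. Both points lie in $S$, within $H$-distance $8L$ of $u$ and $v$ respectively.

If both anchors have been deleted, do nothing. Otherwise $d(u',v')\le8L+L+2L=11L$. If the $u'$–$v'$ path in $S$ contains an unmarked open segment of length $12L$, then:

- delete that segment from $S$;
- add a shortest $u'$–$v'$ wire to both $S$ and $H$;
- mark $u'$, $v'$ and the two ends of the segment.

All branch points are marked, so $S$ remains a tree. Its length drops by at least $L$.

Once the pair has been processed, one of the following holds.

1. Both $u$ and $v$ are within $H$-distance $20L$ of marked points.
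2. The $H$-distance between $u$ and $v$ is at most $22L$.

This is clear if both anchors were deleted or a wire was added. Otherwise, either the $u'$–$v'$ path is shorter than $12L$, or it has a mark within $12L$ of each end.

At the end of the round, $Y$ is within $H$-distance $8L$ of $S$, as the next round requires. Let $\Gamma_L$ be the decrease in the length of $S$ during the round. There are at most $1+4\Gamma_L/L$ marks, and the new wires have length at most $11\Gamma_L$.

*Assigning capacity.* For a pair satisfying 2, put capacity $x_{uv}$ on a shortest $u$–$v$ path in $H$. For any other pair, put $x_{uv}$ on the two paths to the marks. If the marks differ, also put $x_{uv}$ on a virtual edge between them; its length is at most $41L$.

Apply Fact 2 to the virtual edges of the round. No cut decreases, so by the max-flow min-cut theorem every demand they could route is still routable. The single-vertex cuts show that the total weight at most doubles. Lay the remaining $O(\Gamma_L/L)$ virtual edges along shortest paths.

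The round adds length $O(\Gamma_L)$. Its capacities cost $O(L\sum x_{uv})=O(\sum x_{uv}d(u,v))$, where the sums are over its pairs. Since $\sum_L\Gamma_L\le\operatorname{mst}(Y)$, both bounds follow.

Finally, add up the capacities in $G$, and give each edge the minimum over its pieces. Interior points have no demand, so a flow is constant along an edge and nothing is lost. There are polynomially many rounds, and each adds polynomially many wires. ∎

### 6.3 Single-Sink Buy-at-Bulk Leasing

*Proof of Theorem 2.* Let $B_1$ consist of $r$ and the vertices with demand, and let $y_1=0$. For $2\le j\le m$, let $B_j$ and $y_j$ be the set and capacities given by Lemma 7 with parameters $\sigma_j,\delta_{j-1}$. Let $B_{m+1}=\{r\}$ and, for the analysis only, $y_{m+1}=z^*$.

If $z>0$ and $g(z)=\sigma_i+\delta_iz$, then
$$\sum_{j=2}^m\min\{\sigma_j,\delta_{j-1}z\}\le\sum_{j\le i}\sigma_j+\sum_{j\ge i}\delta_jz\le2g(z).$$
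Also $\sigma_1\operatorname{mst}(B_1)\le2\,\mathrm{OPT}$ and $\delta_mc(z^*)\le\mathrm{OPT}$. Therefore
$$\sum_{j=1}^m\big(\sigma_j\operatorname{mst}(B_j)+\delta_j\,c(y_{j+1})\big)=O(\mathrm{OPT}). \tag{3}$$

**The Layered Instance.** Take $m$ copies of $G$, and multiply the lengths in layer $j$ by $\delta_j$. For $j<m$, glue layers $j$ and $j+1$ along $B_{j+1}$. This identifies all copies of $r$. Place the demands in layer 1. Let $X$ be the resulting metric space, and let $Y$ be the union of the sets $Y_j=B_j\cup B_{j+1}$, each taken in layer $j$.

We claim that $\mathrm{LP}(X,b)=O(\mathrm{OPT})$. Fix a day $t$. Let $f^j$ be a flow within $y_j$ that carries $b_t$ to $B_j$, and let $a^j$ be the vector of amounts absorbed there. In particular $f^1=0$ and $a^1=b_t$.

In layer $j$ send $f^{j+1}-f^j$, whose net outflow is $a^j-a^{j+1}$. These outflows cancel at the glued vertices, leaving a flow from $b_t$ to $r$. So capacities $y_j+y_{j+1}$ in each layer $j$ support $b$. They cost $O(\mathrm{OPT})$ by (3).

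Theorem 4(a) now gives $\mathrm{LP}(Y,b)=O(T^{1/3})\,\mathrm{OPT}$. Alternatively, apply Fact 3 in each layer to move the capacities just constructed onto $Y_j$. This gives $\mathrm{LP}(Y,b)=O(\log n/\log\log n)\,\mathrm{OPT}$.

**The Algorithm.** Solve the linear program $\mathrm{LP}(Y,b)$. Replace each pair by a shortest path in the layered graph, and cut the path at the points of $Y$. All glued vertices belong to $Y$, so each piece lies in one layer $j$ and has both ends in $Y_j$.

We obtain capacities $x_j$ on the pairs of $Y_j$ with $\sum_j\delta_jc(x_j)\le\mathrm{LP}(Y,b)$. Each day's demand is routed in $G$ by a sum of flows, the $j$-th of which lies within $x_j$.

Apply Lemma 8 to each $x_j$ to get $z_j$, and output $\sum_jz_j$. This supports $b$, and its cost is at most
$$\sum_j\big(\sigma_j\operatorname{len}(z_j)+\delta_jc(z_j)\big)=O\Big(\sum_j\sigma_j\operatorname{mst}(Y_j)+\mathrm{LP}(Y,b)\Big).$$
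Since $\operatorname{mst}(Y_j)\le\operatorname{mst}(B_j)+\operatorname{mst}(B_{j+1})$, the sum on the right is $O(\mathrm{OPT})$ by (3). ∎

### 6.4 Signed Demands

*Proof of the upper bound in Theorem 3.* View each $b_t$ as a balanced vector on $V$. Add empty scenarios to make $T$ a power of two, and let $W$ be a $T\times T$ Hadamard matrix. Put $a_s=\frac1T\sum_tW_{st}b_t$, so that $b_t=\sum_sW_{st}a_s$.

Let $f_t$ be the flows of an optimal solution $z^*$. Then $\frac1T\sum_tW_{st}f_t$ routes $a_s$. On an edge $e$, these $T$ flows form a vector of Euclidean norm at most $z_e^*$, and hence of 1-norm at most $\sqrt Tz_e^*$. So minimum-cost flows $h_s$ for the $a_s$ have total cost at most $\sqrt T\,\mathrm{OPT}$.

The cuts that are unbalanced for some $b_t$ define a proper function. The algorithm of [12] therefore finds a forest $F$ of length at most $2\,\mathrm{OPT}$ whose components are balanced for every $t$. Let $k_s$ route $a_s$ in a separate copy of $F$.

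Independently for each $s$, round the circulation $h_s-k_s$ to an integral circulation $\hat h_s-\hat k_s$. By integrality of the circulation polytope, we can round each edge up or down while preserving its expectation. Then $\sum_sW_{st}(\hat h_s+k_s-\hat k_s)$ routes $b_t$.

On $G$ we install $\sum_s|\hat h_s|$, at expected cost at most $\sqrt T\,\mathrm{OPT}$. On each edge $e$ of $F$ we also install
$$\Big\lceil\max_t\Big|\sum_sW_{st}\big(k_s(e)-\hat k_s(e)\big)\Big|\Big\rceil .$$
The terms are independent, have mean zero, and lie in $[-1,1]$. By Hoeffding's inequality, this capacity has expectation $O(\sqrt{T\log T})$. ∎

## 7 Conclusions

With one sink and one lease length $T$, the approximation threshold of bandwidth leasing is $\Theta(T^{1/3})$, assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$. The difficulty lies in choosing the Steiner vertices at which different days share bandwidth.

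Several questions remain. Our lower bound applies to any number of lease lengths, with $T$ the longest, but our algorithm handles only one length. Can $O(T^{1/3})$ be achieved for several lengths, including the non-separable prices proposed in [2]? Our hardness is proved for fixed $T$, so the best ratio in terms of $n$ is still open. It would also be good to close the $\sqrt{\log T}$ gap for signed demands.
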